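# LIPSCHITZIAN MULTIFUNCTIONS WITH FINITELY MANY VALUES

Claude

*Autonomous unpublished manuscript*

*Key words and phrases*: Lipschitz modulus, finite-valued multifunctions, distance functions, selections, extensions, Steiner point.

## 1. INTRODUCTION

Polytopes that depend on a parameter can be generated in two ways. One may take

$$\Gamma(v)=\operatorname{co}\{g_1(v),\dots,g_q(v)\} \tag{1.1}$$

for Lipschitzian functions $g_i$ with values in $R^n$, or

$$\Gamma(v)=\operatorname{co}\Delta(v) \tag{1.2}$$

for a Lipschitzian multifunction $\Delta$ whose values have at most $q$ points. Rockafellar's calculus of Lipschitzian multifunctions ends with results covering these two constructions [14, theorem 4.16 and corollary 4.17]. The second construction is more general, because the points of $\Delta(v)$ can merge and split. How much does this freedom gain? Specifically, what Lipschitz modulus can be attained with $q$ values in approximating a multifunction, selecting from it, or extending a function?

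As suggested in [14, remark 2.6], the parameter will range over a metric space $V$, whose distance we write as $\|v-v'\|$. The space $R^n$ has the Euclidean norm $|\cdot|$ and closed unit ball $B$, and "haus" is the Hausdorff distance. We call $\Gamma:V\rightrightarrows R^n$ *$\lambda$-Lipschitzian* if its values are nonempty and closed and

$$\Gamma(v)\subset\Gamma(v')+\lambda\|v-v'\|B\quad\text{for all }v,v'\in V. \tag{1.3}$$

The distance function $d_\Gamma(v,x)=\operatorname{dist}(x,\Gamma(v))$ then has modulus $\lambda$ in $v$. A multifunction $\Delta$ is *$q$-valued* if each $\Delta(v)$ has between 1 and $q$ points. It is a *selection* of $\Gamma$ if $\Delta(v)\subset\Gamma(v)$ for all $v$, and an *extension* of a function $g$ if $\Delta(v)=\{g(v)\}$ on the domain of $g$.

The case $q=1$ is classical. Let $\sigma$ be the uniform probability measure on the unit sphere. A nonempty compact convex set $K$ with support function $h_K$ has the *Steiner point*

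$$s(K)=n\int h_K(u)\,u\,d\sigma(u), \tag{1.4}$$

which lies in its relative interior [15]. Since $\int|\langle e,u\rangle|\,d\sigma\le n^{-1/2}$ for unit vectors $e$, one has

$$|s(K)-s(K')|\le\sqrt n\,\operatorname{haus}(K,K'). \tag{1.5}$$

Thus selection from compact convex values costs at most a factor $\sqrt n$ in the modulus. So does extension, by McShane's theorem [12] applied to each coordinate. In neither problem can the order $\sqrt n$ be improved [11, 13].

In Section 2 we show that the loss disappears from approximation when enough values are allowed. Every Lipschitzian multifunction with bounded range, convex-valued or not, is a uniform limit of finite-valued ones with the same modulus.

Sections 3 and 4 concern a prescribed number of values. The governing quantity is

$$\mu(n,q)=1+\frac{n}{\sqrt n+\log q}. \tag{1.6}$$

Up to absolute constants, $\mu(n,q)$ is exactly the factor needed for $q$-valued extension of $R^n$-valued functions from subsets of arbitrary metric spaces. It is also the factor needed for $q$-valued selection, provided that the values are compact convex sets containing balls of radius a fixed fraction $\theta\le1/3$ of their diameter, and that the parameters lie in normed spaces of dimension at most $e^{\sqrt n}$. Here the upper constant depends on $\theta$.

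In both problems there is therefore a threshold. In the worst case, $e^{\sqrt n}$ values are no better than one, apart from a constant. Beyond that number the factor decreases like $n/\log q$, until it becomes independent of the dimension at exponentially many values.

Earlier work treats either $q=1$ or values of unrestricted size. For single-valued selections of convex sets, Fefferman and Shvartsman [5] give a finiteness principle with constants depending on the dimension. Lindenstrauss's construction [11; 1, Chapter 1] extends convex-valued multifunctions with an absolute constant, but produces whole convex sets. Spaces of finite subsets have been studied topologically by Curtis and Nguyen To Nhu [2], and metrically by Kovalev [9]. Almgren's $Q$-valued functions [3] are different objects. Their points carry multiplicities and can be averaged to a single-valued function, so the gain found here is not available to them. We know of no earlier determination of the modulus in terms of the number of values.

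## 2. APPROXIMATION BY WAY OF THE DISTANCE FUNCTION

We use repeatedly the volume estimate that, in a $k$-dimensional normed space, a ball of radius $r$ contains at most $(1+2r/\eta)^k$ points at mutual distances $\ge\eta$.

THEOREM 2.1. Let $\Gamma:V\rightrightarrows R^n$ be $\lambda$-Lipschitzian, $\varepsilon>0$ and $0<\delta\le1$. There is a $(1+\delta)\lambda$-Lipschitzian multifunction $\Delta$ with locally finite values such that

$$\operatorname{haus}(\Delta(v),\Gamma(v))\le2\varepsilon\quad\text{for all }v.$$

If $\Gamma(v)$ can be covered by $N$ balls of radius $\varepsilon$, then $\Delta(v)$ has at most $N(16/\delta)^{2n}$ points.

*Proof.* Put $\eta=\delta\varepsilon/3$, and let $P$ be a maximal $\eta$-separated subset of $R^n$. For $a\in P$ define

$$r_a(v)=(1+\delta)(\varepsilon-d_\Gamma(v,a)).$$

When $r_a(v)\ge0$, let $z_{ab}(v)$ be the point of the ball $a+r_a(v)B$ nearest to $b$. Set

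$$\Delta(v)=\{z_{ab}(v)\mid a,b\in P,\ |a-b|\le3\varepsilon,\ r_a(v)\ge0\}. \tag{2.1}$$

This set is locally finite. It contains $a=z_{aa}(v)$ whenever $d_\Gamma(v,a)\le\varepsilon$, and it lies in $\Gamma(v)+(1+\delta)\varepsilon B$. These facts give the Hausdorff estimate. Under the covering assumption there are at most $N(13/\delta)^n$ choices of $a$, and for each at most $(19/\delta)^n$ choices of $b$. This gives the count.

Now take $z=z_{ab}(v)\in\Delta(v)$ and $v'\in V$. If $r_a(v')\ge0$, then

$$|z-z_{ab}(v')|\le|r_a(v)-r_a(v')|\le(1+\delta)\lambda\|v-v'\|.$$

Otherwise $D=d_\Gamma(v',a)$ exceeds $\varepsilon$, and we claim that

$$\operatorname{dist}(a,\Delta(v'))\le(1+\delta)(D-\varepsilon). \tag{2.2}$$

Let $x$ be a point of $\Gamma(v')$ nearest to $a$.

If $D\le2\varepsilon$, choose $c\in P$ within $\eta$ of $x$. Then $r_c(v')\ge(1+\delta)(\varepsilon-\eta)\ge\varepsilon+\eta$ and $|a-c|\le D+\eta\le3\varepsilon$. Hence $z_{ca}(v')$ belongs to $\Delta(v')$ and is within $D-\varepsilon$ of $a$.

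If $D>2\varepsilon$, take the point of the segment $[x,a]$ at distance $\varepsilon-\eta$ from $x$, and choose $c\in P$ within $\eta$ of it. Then $c\in\Delta(v')$ and $|a-c|\le D-\varepsilon+2\eta\le(1+\delta)(D-\varepsilon)$.

This proves (2.2). Since $|z-a|\le r_a(v)$, it follows that

$$\operatorname{dist}(z,\Delta(v'))\le(1+\delta)(D-d_\Gamma(v,a))\le(1+\delta)\lambda\|v-v'\|.\qquad\blacksquare$$

COROLLARY 2.2. Let $\Gamma$ be $\lambda$-Lipschitzian with all its values in $RB$, and let $0<\varepsilon\le R$. There is a $\lambda$-Lipschitzian $\Delta$ with at most $(32R/\varepsilon)^{3n}$ values such that $\operatorname{haus}(\Delta(v),\Gamma(v))\le\varepsilon$ for all $v$.

*Proof.* Apply theorem 2.1 with $\varepsilon/4$ in place of $\varepsilon$, with $\delta=\varepsilon/(2R)$, and with $N\le(9R/\varepsilon)^n$. Multiply the resulting multifunction by $(1+\delta)^{-1}$. The total error is at most $\varepsilon/2+\delta R=\varepsilon$. ∎

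COROLLARY 2.3. Let $V$ be compact, and let $\Gamma$ be $\lambda$-Lipschitzian with compact convex values having nonempty interior. For every $\delta>0$ there exist $q$ and a $q$-valued $(1+\delta)\lambda$-Lipschitzian selection $\Delta$ of $\Gamma$ with $\operatorname{haus}(\Delta(v),\Gamma(v))\le\delta$ for all $v$.

*Proof.* By continuity and compactness, the values have bounded diameter, and there is $r>0$ with $s(\Gamma(v))+rB\subset\Gamma(v)$ for all $v$. For $0<\tau<1$ put

$$\Gamma_\tau(v)=(1-\tau)\Gamma(v)+\tau s(\Gamma(v)).$$

This multifunction is $(1+\tau\sqrt n)\lambda$-Lipschitzian by (1.5). It satisfies $\Gamma_\tau(v)+\tau rB\subset\Gamma(v)$ and converges uniformly to $\Gamma$ as $\tau\to0$. Apply theorem 2.1 to it with $\varepsilon=\tau r/2$ and with $\tau$ in place of $\delta$, and take $\tau$ small. ∎

*Remark* 2.4. The estimate at $z$ in the proof of theorem 2.1 involves the modulus of $d_\Gamma(\cdot,a)$ at only one point $a$, which is within $2\varepsilon$ of $z$. So if $d_\Gamma(\cdot,x)$ is finite and has modulus $\lambda$ merely for $x\in X+2\varepsilon B$, one still has

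$$\Delta(v)\cap X\subset\Delta(v')+(1+\delta)\lambda\|v-v'\|B.$$

By the characterization in [14, theorem 2.3], formula (2.1) therefore applies locally to pseudo-Lipschitzian multifunctions as well.

## 3. CONSTRUCTIONS WITH A PRESCRIBED NUMBER OF VALUES

The data in this section have modulus 1. Other positive moduli are handled by rescaling the metric.

The use of Whitney-type covers and random covers comes from single-valued extension theory [7, 10]. There one averages points by a partition of unity. The next lemma replaces that average by combinations of only two points at a time, so that the overlap of the cover affects the number of values but not the modulus.

LEMMA 3.1. Let $\rho:V\to[0,\infty)$ have modulus 1, let $\alpha,\beta\ge1$, and let $x:V\to R^n$ satisfy

$$|x(v)-x(v')|\le\|v-v'\|+\alpha(\rho(v)+\rho(v')). \tag{3.1}$$

Let points $p_i\in R^n$ and functions $w_i:V\to[0,1]$ be given, and call $i$ *active* at $v$ if $w_i(v)>0$. Suppose that whenever $\rho(v)>0$:

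(a) some $w_i(v)$ equals 1, and at most $N$ indices are active at $v$;

(b) for each $i$ active at $v$, one has $|p_i-x(v)|\le\alpha\rho(v)$, and $w_i$ has modulus $\beta/\rho(v)$ on $V$.

Then there is a $40\alpha\beta$-Lipschitzian $\Delta$ with at most $N^2$ values, such that $\Delta(v)=\{x(v)\}$ if $\rho(v)=0$, and $\Delta(v)\subset\operatorname{co}\{p_i\mid i\text{ active at }v\}$ otherwise.

*Proof.* For $\rho(v)>0$ let $\Delta(v)$ consist of the points

$$z_{ik}(v)=p_i+\tau_{ik}(v)(p_k-p_i),\qquad \tau_{ik}=\min\{2w_k,\,2w_i-1\},$$

where $w_i(v)\ge1/2$ and $k$ is arbitrary. An inactive $k$ gives $p_i=z_{ii}(v)$. The count and the convex hull condition follow.

Fix $v,v'$ and put $t=\|v-v'\|$, $r=\max\{\rho(v),\rho(v')\}$. The union of the balls $x(v)+\alpha rB$ and $x(v')+\alpha rB$ contains $\Delta(v)\cup\Delta(v')$ and has diameter at most $t+4\alpha r$. If $t\ge r/2$, this is at most $9\alpha t$, and we are done.

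Suppose $t<r/2$, so that both $\rho(v)$ and $\rho(v')$ exceed $r/2$. Every weight changes by at most $\eta=2\beta t/r$ between $v$ and $v'$. The points active at either parameter have mutual distances at most $D=5\alpha r$. Consider $z_{ik}(v)\in\Delta(v)$.

If $w_i(v')\ge1/2$, then $|z_{ik}(v)-z_{ik}(v')|\le2\eta D$.

If $w_i(v')<1/2$, then $\tau_{ik}(v)\le2\eta$, so $z_{ik}(v)$ is within $2\eta D$ of $p_i$. Choose $l$ with $w_l(v')=1$. Then $\tau_{li}(v')=2w_i(v')\ge1-2\eta$, so $z_{li}(v')$ is also within $2\eta D$ of $p_i$.

In both cases the distance from $z_{ik}(v)$ to $\Delta(v')$ is at most $4\eta D=40\alpha\beta t$. ∎

The covers will come from the following observation.

**(P)** If $\Omega_1,\dots,\Omega_r$ have finite measures $|\Omega_i|\ge m$ in a Euclidean space or torus, and $2r<e^m$, then some finite set meets every $\Omega_i$ in at least one and at most $3|\Omega_i|$ points.

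To see this, take a Poisson process whose intensity is the given measure, which may be any multiple of Lebesgue measure. The number $Z$ of its points in $\Omega_i$ is zero with probability at most $e^{-m}$. Since $Ee^Z=e^{(e-1)|\Omega_i|}$, it exceeds $3|\Omega_i|$ with probability at most $e^{-m}$. The sum of these $2r$ probabilities is less than 1.

The next lemma is a variant of the random covering argument of Erdős and Rogers [4].

LEMMA 3.2. Let $X$ be a $k$-dimensional normed space and $L\ge1$. There is a set $P\subset X$ that meets every closed ball of radius 1 and has at most $60k^2e^{k/L}$ points in every ball of radius $1+1/L$.

*Proof.* In the coordinates of an Auerbach basis, $\|x\|_\infty\le\|x\|\le k\|x\|_\infty$. Balls of radius at most 3 therefore embed in the torus $X/8\mathbb Z^k$. The grid $k^{-2}\mathbb Z^k$ has $(8k^2)^k$ points in the torus, and every point is within $\eta=1/(2k)$ of it.

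Put $m=2+k\log(8k^2)\le5k^2$, and normalize volume so that balls of radius $1-\eta$ have measure $m$. Balls of radius $1+1/L+\eta$ then have measure at most $4me^{k/L}$. Apply (P) to the balls of these two radii about the grid points, and let $P$ be the periodic lift of the resulting set. Every ball of radius 1 contains one of the smaller balls, and every ball of radius $1+1/L$ lies in one of the larger. ∎

Two conventions serve in the proofs below. First, given $\rho$, put

$$t_j=2^j,\qquad V_j=\{v\mid 8t_j\le\rho(v)<16t_j\}\qquad(j\in\mathbb Z).$$

A point $v$ within distance $t_j$ of $V_j$ satisfies

$$7t_j\le\rho(v)\le17t_j, \tag{3.2}$$

which is possible for at most two levels $j$. We shall cover each $V_j$ by nonempty subsets $U_i$ and use the weights

$$w_i(v)=\max\{0,\,1-\nu\operatorname{dist}(v,U_i)/t_j\} \tag{3.3}$$

for some $\nu\ge1$. Then some weight equals 1 wherever $\rho>0$, and the modulus condition of lemma 3.1 holds with $\beta=17\nu$.

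Second, if $\log q<200\sqrt n$, then $\sqrt n\le201\mu(n,q)$. In that range the single-valued results in Section 1 already prove the next two theorems. In their proofs we therefore assume $\log q\ge200\sqrt n$ and put $L=\max\{1,8n/\log q\}$. Then

$$L\le\sqrt n,\qquad L\le9\mu(n,q),\qquad e^{n/L}\le q^{1/8}. \tag{3.4}$$

THEOREM 3.3. There is an absolute constant $C$ with the following property. Let $S$ be a nonempty subset of a metric space $V$, and let $g:S\to R^n$ have modulus 1. For every $q\ge1$, the function $g$ has a $q$-valued $C\mu(n,q)$-Lipschitzian extension to $V$.

*Proof.* We may suppose $S$ closed. Let $\rho(v)=\operatorname{dist}(v,S)$, and let $x(v)$ be the value of $g$ at some point of $S$ within $2\rho(v)$ of $v$. Then (3.1) holds for every $\alpha\ge2$.

Take $P\subset R^n$ from lemma 3.2, and put $R_j=67Lt_j$. For $i=(j,a)$ with $a\in R_jP$, let

$$p_i=a,\qquad U_i=\{v\in V_j\mid |x(v)-a|\le R_j\},$$

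discarding empty sets. These sets cover $V_j$. Use (3.3) with $\nu=1$.

If $i$ is active at $v$, there is $u\in U_i$ within $t_j$ of $v$. By (3.2) and (3.1) with $\alpha=2$, we have $|x(v)-x(u)|\le67t_j$. Hence

$$|p_i-x(v)|\le R_j(1+1/L)\le20L\rho(v).$$

The first inequality and lemma 3.2 bound the number of active indices by

$$N=120n^2e^{n/L}\le e^{5\sqrt n}q^{1/8}\le\sqrt q.$$

Lemma 3.1 applies with $\alpha=20L$ and $\beta=17$, and (3.4) gives the stated modulus. ∎

For $0<\theta\le1/2$, call a nonempty compact convex set *$\theta$-round* if it contains a ball of radius $\theta$ times its diameter. Single points are included.

THEOREM 3.4. There is an absolute constant $C$ with the following property. Let $V$ be a subset of a $d$-dimensional normed space, and let $\Gamma:V\rightrightarrows R^n$ be 1-Lipschitzian with $\theta$-round values. If $d\le\max\{e^{\sqrt n},q^{1/20}\}$, then $\Gamma$ has a $q$-valued selection that is $C\theta^{-1}\mu(n,q)$-Lipschitzian.

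*Proof.* Comparison of support functions shows that

$$x+rB\subset\Gamma(v),\quad\|v-v'\|\le t\le r\quad\Longrightarrow\quad x+(r-t)B\subset\Gamma(v'). \tag{3.5}$$

Let $x(v)+\rho(v)B$ be a largest ball in $\Gamma(v)$. By (3.5), $\rho$ has modulus 1. Since $\operatorname{diam}\Gamma(v)\le\rho(v)/\theta$, condition (3.1) holds with $\alpha=1/\theta$. So does the bound on $|p_i-x(v)|$ in lemma 3.1, provided every point active at $v$ belongs to $\Gamma(v)$. That proviso also makes $\Delta$ a selection.

We first divide the parameters into bounded cells. Apply lemma 3.2 to the parameter space, with $d$ in place of both $k$ and $L$. The cells

$$Z=\{v\in V_j\mid\|v-a\|\le dt_j\},\qquad a\in dt_jP,$$

cover $V_j$, and each point is within $t_j$ of at most $60ed^2$ of them.

Fix a nonempty cell $Z$, and let $G$ be a maximal $(t_j/L)$-separated subset of it. Then $G$ has at most $(3dL)^d$ points. For $u\in G$ put

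$$A(u)=\{x\mid x+4t_jB\subset\Gamma(u)\},\qquad A^+(u)=\{x\mid x+4(1-1/L)t_jB\subset\Gamma(u)\}.$$

Since $\rho(u)\ge8t_j$, the set $A(u)$ has interior points. By convexity, the homothety with center $x(u)$ and ratio $(1+1/L)^{-1}$ maps $A^+(u)$ into $A(u)$. Thus their volumes satisfy

$$|A^+(u)|\le e^{n/L}|A(u)|. \tag{3.6}$$

Let $m=2+d\log(3dL)\le4d^2\sqrt n$, and define subsets of $R^{n+1}$ by

$$\Omega(u)=A(u)\times\Big[0,\frac m{|A(u)|}\Big],\qquad \Omega^+(u)=A^+(u)\times\Big[0,\frac{me^{n/L}}{|A(u)|}\Big].$$

The first has measure $m$, and the second has measure between $m$ and $me^{2n/L}$. Moreover,

$$\Omega(u')\subset\Omega^+(u)\quad\text{if }u,u'\in G,\ \|u-u'\|\le4t_j/L. \tag{3.7}$$

Indeed, (3.5) gives $A(u')\subset A^+(u)$ and $A(u)\subset A^+(u')$. The latter inclusion and (3.6) give $|A(u)|\le e^{n/L}|A(u')|$.

Apply (P) to all the sets $\Omega(u)$ and $\Omega^+(u)$, $u\in G$. Each point $(p_i,h_i)$ of the resulting finite set supplies an index $i$. Let $U_i$ consist of the points of $Z$ within $t_j/L$ of some $u\in G$ with $(p_i,h_i)\in\Omega(u)$. The nonempty sets $U_i$ cover $Z$. Do this in every cell, and use (3.3) with $\nu=L$.

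If $i$ is active at $v$, then $(p_i,h_i)\in\Omega(u)$ for some $u\in G$ within $2t_j/L$ of $v$. Hence $p_i\in\Gamma(v)$ by (3.5). By (3.7), all the active indices from one cell have their points in a single set $\Omega^+(u)$, so there are at most $3me^{2n/L}$ of them. The total number of active indices is at most

$$N=2\cdot60ed^2\cdot3me^{2n/L}\le(4000\sqrt n)\,d^4e^{2n/L}\le q^{1/20}q^{1/5}q^{1/4}=\sqrt q.$$

Lemma 3.1 gives a $q$-valued selection with modulus $680L/\theta$, and (3.4) completes the proof. ∎

With exponentially many values, no restriction on the parameter space is needed.

THEOREM 3.5. Let $V$ be any metric space, and let $\Gamma:V\rightrightarrows R^n$ be 1-Lipschitzian with $\theta$-round values. Then $\Gamma$ has a $(680/\theta)$-Lipschitzian selection with at most $4(35/\theta)^{2n}$ values.

*Proof.* Take $x$, $\rho$ and $\alpha$ as in the preceding proof, and let $P$ be a maximal 1-separated subset of $R^n$. For $i=(j,a)$ with $a\in t_jP$, put $p_i=a$ and

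$$U_i=\{v\in V_j\mid a+t_jB\subset\Gamma(v)\}.$$

These sets cover $V_j$. Use (3.3) with $\nu=1$. By (3.5), each point active at $v$ belongs to $\Gamma(v)$. By (3.2), that set has diameter at most $17t_j/\theta$. Thus lemma 3.1 applies with $N=2(35/\theta)^n$. ∎

## 4. LOWER BOUNDS FOR THE MODULUS

Lindenstrauss's method [11] turns a single-valued Lipschitzian retraction into a linear projection by differentiating and averaging. The branches of a multifunction cannot be averaged in this way, because they need not persist. Applying (1.5) to the convex hull would lose the very factor $\sqrt n$ at issue. Instead we compute the divergence of the Steiner point, and obtain a collective condition on $q$ linear mappings.

Let $Y$ be a finite-dimensional normed space and $J:R^k\to Y$ a linear mapping. Define

$$\kappa(J,q,\lambda)=\max\int\max_{1\le i\le q}\langle u,T_iJu\rangle\,d\sigma(u), \tag{4.1}$$

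where the integral is over the unit sphere of $R^k$, and the outer maximum is over linear mappings $T_1,\dots,T_q:Y\to R^k$ of norm at most $\lambda$.

LEMMA 4.1. Let $W$ be an open neighborhood of 0 in $Y$, and let

$$V=\{Jx+y\mid |x|<R,\ y\in W\}.$$

Suppose $\Delta:V\rightrightarrows R^k$ is $q$-valued and $\lambda$-Lipschitzian, and that $\Delta(Jx+y)\subset x+MB$ for all such $x,y$. Then $\kappa(J,q,\lambda)\ge1-M/R$.

*Proof.* For integers $r\le q$ and $m\ge1$, consider the set of $v$ such that $\Delta(v)$ has exactly $r$ points, at mutual distances $\ge1/m$. These sets are Borel and cover $V$. Split each into countably many Borel sets $A$ with $\lambda\operatorname{diam}A<1/(4m)$.

Fix such an $A$ and a point $v_0\in A$, and write $\Delta(v_0)=\{x_1,\dots,x_r\}$. For $v\in A$ there is a point $f_i(v)\in\Delta(v)$ at distance less than $1/(4m)$ from $x_i$. These $r$ points are distinct, so they exhaust $\Delta(v)$. For $v,v'\in A$, some $f_l(v')$ is within $\lambda\|v-v'\|$ of $f_i(v)$. Then $|x_i-x_l|<1/m$, so $l=i$. Thus each $f_i$ has modulus $\lambda$ on $A$.

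Extend the $f_i$ to Lipschitzian functions on $Y$. Almost every $v\in A$ is a density point of $A$ at which all these extensions are differentiable. Call such a point *regular*, and denote the derivatives there by $T_i$. For each $y\in Y$, the set $A$ contains points $v+ty+o(t)$ as $t\downarrow0$. Hence $\|T_i\|\le\lambda$.

Let $h(v,u)=\max\{\langle u,z\rangle\mid z\in\Delta(v)\}$, and fix a regular $v$. For almost every unit vector $u$, the maximum is attained at a unique $f_{i(u)}(v)$. Then $h(\cdot,u)$ agrees with $\langle u,f_{i(u)}(\cdot)\rangle$ on $A$ near $v$. Both functions are Lipschitzian and $v$ is a density point, so their difference at $v'$ is $o(\|v'-v\|)$. Therefore $h(\cdot,u)$ is differentiable at $v$, with derivative $\langle u,T_{i(u)}\,\cdot\,\rangle$.

By Fubini's theorem we can fix $y\in W$ such that $Jx+y$ is regular for almost every $x$ with $|x|<R$. The vector field

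$$b(x)=s(\operatorname{co}\Delta(Jx+y))=k\int h(Jx+y,u)\,u\,d\sigma(u)$$

is Lipschitzian and satisfies $|b(x)-x|\le M$. The difference quotients of $h$ are bounded, so we may differentiate under the integral. For almost every $x$ this gives

$$\operatorname{div}b(x)=k\int\langle u,T_{i(u)}Ju\rangle\,d\sigma(u)\le k\,\kappa(J,q,\lambda).$$

On the sphere $|x|=R$, the outward component of the continuous extension of $b$ is at least $R-M$. By the divergence theorem, the mean of $\operatorname{div}b$ over the ball is at least $k(1-M/R)$. ∎

Write $\ell_1^n$ for $R^n$ with the norm $\sum|v_j|$. We use Kashin's theorem [8]: there is an absolute constant $\gamma$ such that, for every $k$, some linear $J:R^k\to\ell_1^{2k}$ satisfies

$$|x|\le\|Jx\|\le\gamma|x|\quad\text{for all }x. \tag{4.2}$$

Euclidean subspaces of $\ell_1^n$ are a familiar obstruction to single-valued extension; see [6].

THEOREM 4.2. There is an absolute constant $c>0$ with the following property. For every $n$ there are a subspace $E\subset\ell_1^n$ and a linear mapping $g:E\to R^n$ of norm 1 such that, if $\Delta$ is $q$-valued and $\lambda$-Lipschitzian on a neighborhood of 0 in $\ell_1^n$ and agrees there with $g$ on $E$, then

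$$\lambda\ge c\,\mu(n,q).$$

*Proof.* Agreement with $g$ always forces $\lambda\ge1$. For $n=1$ it therefore suffices to take the identity.

For $n\ge2$ let $k=\lfloor n/2\rfloor$. Take $J:R^k\to\ell_1^n$ as in (4.2), scaled so that equality holds on the left for some $x\ne0$. Put $E=JR^k$ and $g(Jx)=x\in R^k\subset R^n$.

Orthogonal projection onto $R^k$ increases neither the modulus of $\Delta$ nor its number of values, so we may suppose its values lie in $R^k$. For small $x$ and $y$ we have $\Delta(Jx+y)\subset x+\lambda\|y\|B$. Apply lemma 4.1 with a fixed small $R$, and let $W$ shrink to 0. This gives $\kappa(J,q,\lambda)\ge1$.

Let $T_1,\dots,T_q$ attain the maximum in (4.1), and let $\xi$ be a standard Gaussian vector in $R^k$. In polar coordinates, the inequality $\kappa\ge1$ reads

$$\mathbb E\max_i\langle\xi,T_iJ\xi\rangle\ge k. \tag{4.3}$$

We estimate each of these quadratic forms. Let $T$ be one of the $T_i$. The operator norm of $TJ$ is at most $\Lambda=\gamma\lambda$. If $a_1,\dots,a_n$ are the rows of $J$ and $e_1,\dots,e_n$ the unit vectors of $\ell_1^n$, then $TJx=\sum_j\langle a_j,x\rangle Te_j$. The trace norm of $TJ$ is consequently at most

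$$\lambda\sum_j|a_j|=\lambda\sqrt{\pi/2}\;\mathbb E\|J\xi\|\le2\Lambda\sqrt k.$$

Thus the eigenvalues $\zeta_j$ of the symmetric part of $TJ$ satisfy $|\zeta_j|\le\Lambda$ and $\sum|\zeta_j|\le2\Lambda\sqrt k$. Since $(1-t)^{-1/2}\le e^{|t|}$ for $|t|\le1/2$, we get

$$\mathbb E\exp\frac{\langle\xi,TJ\xi\rangle}{4\Lambda}=\prod_j\Big(1-\frac{\zeta_j}{2\Lambda}\Big)^{-1/2}\le e^{\sqrt k}.$$

Sum over the $q$ mappings and use Jensen's inequality in (4.3). The result is

$$k\le4\gamma\lambda(\sqrt k+\log q).$$

As $k\le n\le3k$ and $\lambda\ge1$, it follows that $\mu(n,q)\le(1+12\gamma)\lambda$. ∎

COROLLARY 4.3. For every $n$ there is a 12-Lipschitzian $\Gamma:\ell_1^n\rightrightarrows R^n$ with $\frac13$-round values such that, for every $q$, each $q$-valued Lipschitzian selection of $\Gamma$ near 0 has modulus at least $c\,\mu(n,q)$.

*Proof.* It suffices to construct such a $\Gamma$ extending $g$. We use a form of Lindenstrauss's convex-valued extension [1, Chapter 1]. Put

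$$\rho(v)=\operatorname{dist}(v,E),\qquad\psi(v,x)=\min_{e\in E}\{|x-g(e)|+2\|v-e\|\},$$

$$\Gamma(v)=\{x\mid\psi(v,x)\le6\rho(v)\}.$$

The function $\psi$ is continuous and convex. Let $x_0$ be the value of $g$ at a point of $E$ nearest to $v$. Since $|g(e)-x_0|\le\|e-v\|+\rho(v)\le2\|e-v\|$ for all $e\in E$, we have

$$|x-x_0|\le\psi(v,x)\le|x-x_0|+2\rho(v). \tag{4.4}$$

Hence $\Gamma(v)$ is closed and convex, and lies between the balls of radii $4\rho(v)$ and $6\rho(v)$ about $x_0$. So it is $\frac13$-round, and equals $\{g(v)\}$ on $E$.

Let $x\in\Gamma(v')$ and $t=\|v-v'\|$. Then $\Psi=\psi(v,x)$ is at most $6\rho(v)+8t$. If $\Psi>6\rho(v)$, move from $x$ toward $x_0$ through the fraction $(\Psi-6\rho(v))/(\Psi-2\rho(v))$ of the segment. By convexity and (4.4), the point reached is in $\Gamma(v)$, and the distance moved is at most

$$8t\,\frac{\Psi}{\Psi-2\rho(v)}\le12t.\qquad\blacksquare$$

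*Remark* 4.4. Theorem 4.2 and corollary 4.3 show that the order $\mu(n,q)$ in theorems 3.3 and 3.4 is exact. They also show that a modulus independent of $n$, as in theorem 3.5, requires exponentially many values.

The same example separates (1.1) from (1.2). On the unit ball of $\ell_1^n$, corollary 2.2 makes $\Gamma$ a uniform limit of multifunctions (1.2) in which $\Delta$ has modulus 12. Suppose instead that it is a uniform limit of multifunctions (1.1), with any numbers of functions $g_i$, all of modulus $\lambda$. The Arzelà–Ascoli theorem then yields a single-valued selection of modulus $\lambda$, so $\lambda\ge c\sqrt n$.

Finally, lemma 4.1 also measures the cost of bringing the factor close to 1.

THEOREM 4.5. Let $n\ge2$ and $0<\delta\le1$. There is a 1-Lipschitzian $\Gamma$, defined on an open convex subset of a finite-dimensional normed space, with these properties.

(a) Each value is a convex body in $R^n$ lying between concentric balls of radii $1/2$ and $3/2$.

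(b) If $\Delta$ is $q$-valued and $(1+\delta)$-Lipschitzian, and $\Delta(v)\subset\Gamma(v)+MB$ for all $v$ and some $M<\infty$, then

$$q\ge\tfrac12(24\sqrt\delta)^{1-n}.$$

*Proof.* Put $\omega=8\sqrt\delta$. Choose a finite smooth partition of unity on the unit sphere of $R^n$ whose members have supports of diameter at most $\omega$. Let $Y$ be the span of these functions and the linear functions $Jx=\langle x,\cdot\rangle$, with the maximum norm.

Since $Y$ is a finite-dimensional space of smooth functions, it has an open ball $W$ about 0, of radius at most $1/2$, such that the positively homogeneous extension of $1+y$ is convex for every $y\in W$. For $v\in JR^n+W$, let $\Gamma(v)$ be the body with support function $1+v$ on the sphere. Then $\Gamma$ is 1-Lipschitzian, and $\Gamma(Jx+y)$ satisfies (a) with center $x$.

For (b) we may assume $3\omega\le1$, the bound being trivial otherwise. Lemma 4.1 with $R\to\infty$ gives mappings $T_1,\dots,T_q$ of norm at most $1+\delta$ such that $\max_i\langle u,T_iJu\rangle$ has mean at least 1. This maximum never exceeds $1+\delta$. Therefore the symmetric sets

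$$G_i=\{u\mid |u|=1,\ \langle u,T_iJu\rangle\ge1-\delta\}$$

cover at least half of the sphere. We shall show that each has measure at most $(3\omega)^{n-1}$.

Fix $i$ and $u\in G_i$. By the Hahn–Banach and Riesz theorems,

$$\langle u,T_i\phi\rangle=\int\phi(z)\,\epsilon(z)\,d\nu(z)\qquad(\phi\in Y),$$

where $\epsilon(z)=\pm1$ and $\nu$ is a positive measure of mass at most $1+\delta$. Taking $\phi=Ju$ shows that the mass is at least $1-\delta$, and that

$$\int|z-\epsilon(z)u|^2\,d\nu=2\int\big(1-\epsilon(z)\langle u,z\rangle\big)\,d\nu\le4\delta.$$

So $|z-\epsilon(z)u|\le\omega$ outside a set of $\nu$-measure at most $1/16$. It follows that

$$\langle u,T_i\phi\rangle\ge\tfrac78-\delta \tag{4.5}$$

whenever $\|\phi\|\le1$, $\phi=1$ within distance $\omega$ of $u$, and $\phi=-1$ within distance $\omega$ of $-u$.

Suppose $u,u'\in G_i$ satisfy $\langle u,u'\rangle\ge0$ and $|u-u'|>3\omega$. Each support in the partition of unity meets at most one of the four caps of radius $\omega$ about $\pm u,\pm u'$. Hence some $\phi\in Y$ of norm at most 1 equals 1 on the caps about $u$ and $-u'$, and equals $-1$ on the other two. Apply (4.5) to $(u,\phi)$ and to $(u',-\phi)$. This gives

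$$\tfrac74-2\delta\le\langle u-u',T_i\phi\rangle\le\sqrt2(1+\delta),$$

which is false because $\delta\le1/576$.

Thus $G_i$ lies in two opposite caps of chordal radius $3\omega$. The convex hull of such a cap lies in the half-ball with the same base, whose radius is at most $3\omega$. By monotonicity of surface area for convex bodies, each cap has measure at most $\frac12(3\omega)^{n-1}$. Therefore $q(3\omega)^{n-1}\ge1/2$. ∎

*Remark* 4.6. For multifunctions satisfying (a), theorem 2.1 gives an approximation within distance 3 using at most $(16/\delta)^{2n}$ values. For small $\delta$ and $n\ge2$, the logarithm of the number of values needed is therefore of order $n\log(1/\delta)$.

It also follows that, for $n\ge2$, bounded range in corollary 2.2 cannot be replaced by a bound on the diameters of the values. Take for $V$ the convex bodies of diameter at most 3, with the Hausdorff metric, and let $\Gamma(K)=K$. A $q$-valued 1-Lipschitzian approximation within bounded distance could be composed with the examples of theorem 4.5, giving a contradiction as $\delta\to0$.

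*Remark* 4.7. The lower bound $c\,\mu(n,q)$ applies, in particular, to selection from arbitrary compact convex values over arbitrary metric spaces. We have not proved a matching upper bound in that generality. Theorem 3.4 needs roundness and its restriction on the parameter dimension, and we make no claim that its dependence on $\theta$ is best. The lower bounds use non-Euclidean parameter norms. For extension this is unavoidable, by Kirszbraun's theorem [1, Chapter 1].
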